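# Explore, Escape, and Resume ($E^2R$): minimax-optimal safety-constrained reinforcement learning without resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns in a constrained Markov decision process (CMDP) without resets should keep its expected future cost within budget at every moment. The $E^4$ algorithm of Bossens and Bishop addresses this problem with $\tilde O(S^5H^{10}/\epsilon^5)$ actions, for $S$ states and horizon $H=1/(1-\gamma)$. This paper determines the optimal rate. Suppose that there are $A$ actions, the diameter is at most $D$, and a baseline policy meets the budget $d$ with margin $\zeta\ge D$. The proposed algorithm is safe throughout and returns an exactly feasible $\epsilon$-optimal policy after $\tilde O\big(H^3\epsilon^{-2}(1+SADd/\zeta^2)\big)$ actions, plus a term of order $1/\epsilon$. For small $\epsilon$, a matching lower bound holds even for unsafe learners with a simulator. For smaller margins, the upper bound grows by a factor $e^{O(D/\zeta)}$, and exponential growth in $D/\zeta$ is unavoidable for safe learners.

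## 1 Introduction

A reinforcement learning (RL) agent that controls a physical system pays for its experiments in wear, energy, and risk. CMDPs (Altman, 1999) express these concerns as a budget on expected discounted cost. For a learner with a single lifetime, three requirements arise: exact constraint-satisfaction, safe exploration, and independence from resets.

Exact constraint-satisfaction means that the returned policy meets the budget with no tolerance. With a generative model, Vaswani et al. (2022) obtain the minimax rate $\tilde\Theta(SAH^5/(\xi^2\epsilon^2))$, where $\xi$ is the Slater constant. Liu et al. (2025) obtain the analogous number of episodes in finite-horizon problems. Wei et al. (2026) treat average rewards with a generative model, under span bounds that hold for all deterministic policies. None of these results requires data collection to be safe.

Safe exploration means that the budget also binds during learning. The usual method mixes an exploratory policy with a known safe baseline (Liu et al., 2021; Huang et al., 2023; Yu et al., 2024). Zuo and Stradi (2026) first learn a better baseline, so that their leading term depends on the Slater constant. These methods are episodic and check the expected cost only at the start of each episode.

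Independence from resets means that the agent must itself return to wherever it needs data, and pay for the journey. Moldovan and Abbeel (2012) study safe return in this setting. Wang (2026) gives sample complexity bounds for a single trajectory in unconstrained average-reward problems.

$E^4$ (Bossens and Bishop, 2022), which extends $E^3$ (Kearns and Singh, 2002), addresses all three requirements. With $A$ treated as a constant, its bound is $\tilde O(S^5H^{10}/\epsilon^5)$ actions. We know of no later improvement in this setting. Its analysis uses safe return policies and prior uncertainty sets for the dynamics. It also assumes that lowering the budget by more than $D$ changes the optimal value by at most $\epsilon$. For small $\epsilon$, this means that the constraint is almost inactive.

This paper proposes Explore, Escape, and Resume ($E^2R$), which needs only a baseline and a diameter bound. It has three components.

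- A randomised escape rule interrupts exploration often enough to keep the agent safe after every history. The agent later returns to the point of interruption, and so can sample exact trajectories even of unsafe policies.
- An exploration objective trades information against excess cost, and learns all relevant Lagrangian problems at once.
- A calibration step enforces exact feasibility, using a number of actions that depends only logarithmically on $S$ and $A$.

When $D$ and $d$ are $O(\zeta)$, which is the regime suggested by the budget requirement of $E^4$ (Section 4.2), $E^2R$ takes $\tilde O(SAH^3/\epsilon^2+S^2AH^4/\epsilon)$ actions. Whenever $D=O(\zeta)$, its leading $SA$ term is also smaller than the generative-model rate above by the factor $Dd/H^2$. Lower bounds show that both leading terms, and a condition on $D/\zeta$, are necessary.

Several ingredients come from earlier work. The escape rule is related to Lyapunov methods (Chow et al., 2018), advantage-based intervention (Wagener et al., 2021), and probabilistic shielding (Hamel-De le Court et al., 2025). The first stage follows $E^3$. Inverse-count exploration follows Ménard et al. (2021) and Li et al. (2024), and the grid of multipliers follows Vaswani et al. (2022). Lemmas 1 and 2 are variants of standard Hellinger and variance arguments (e.g. Foster et al., 2021; Zurek and Chen, 2024). Appendix A adapts the tree construction of Jaksch et al. (2010), a type also used by Wei et al. (2026).

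## 2 Preliminaries and definitions

A CMDP is a tuple $M=\langle\mathcal S,\mathcal A,P,r,c,d,\gamma\rangle$ with $S$ states and $A$ actions. Playing $a$ in $s$ produces an *outcome* $(r_t,c_t,s_{t+1})$ from an unknown distribution that depends only on $(s,a)$. Rewards and costs are scaled to lie in $[0,1]$ and have means $r(s,a)$ and $c(s,a)$. The next state has law $P_{s,a}$. Put $H=1/(1-\gamma)$, and assume $d\le H$, since otherwise the constraint is vacuous.

The expected discounted reward and cost of a policy $\pi$ from $s$ are $V_\pi(s)$ and $C_\pi(s)$. Policies may be randomised and history-dependent. A state of interest $s_\star$ is fixed, and omitted starting states are $s_\star$. Let $V^\star=\max\{V_\pi:C_\pi\le d\}$. An **$\epsilon$-solution** is a policy with $V_\pi\ge V^\star-\epsilon$ and $C_\pi\le d$.

The diameter is the maximum, over ordered pairs of states, of the least expected time to travel from one to the other.

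**Assumption 1.** The agent knows a bound $D\ge1$ on the diameter, a stationary policy $\pi_{\rm base}$, and a margin $\zeta>0$ such that $C_{\pi_{\rm base}}(s)\le d-\zeta$ for all $s$.

The Slater constant $\xi=d-\min_\pi C_\pi\ge\zeta$ is unknown to the agent.

**Definition 1.** Let $\mathcal F_t$ contain the trajectory up to $s_t$ and the agent's earlier coin tosses. A run is **safe** if
$$\mathcal C_t:=\mathbb E\Big[\sum_{k\ge0}\gamma^kc_{t+k}\,\Big|\,\mathcal F_t\Big]\le d\quad\text{for all }t\ge0 .$$

An *episode* of $\pi$ is a trajectory from $s_\star$ that ends after each step independently with probability $1/H$. Its expected visit counts form the occupation measure $\mu_\pi(s,a)=\sum_t\gamma^t\,\mathbb P(s_t=s,a_t=a)$, which has mass $H$. For $W:\mathcal S\to\mathbb R$, write $PW$ and $\operatorname{Var}_PW$ for the mean and variance of $W$ at the next state, as functions of $(s,a)$. Telescoping gives
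$$\langle\mu_\pi,\,W-\gamma PW\rangle=W(s_\star),\tag{1}$$
and likewise from any other starting state.

Write $\operatorname{sp}W=\max W-\min W$. If the mean rewards lie in an interval of length $R$, the optimal value function $W$ satisfies
$$\operatorname{sp}W\le RD.\tag{2}$$
To see this, shift the rewards into $[0,R]$. Travelling from $s$ to $s'$ gives $W(s)\ge(1-D/H)W(s')\ge W(s')-RD$.

Let $L_\lambda(\pi)=V_\pi-\lambda C_\pi$, and let $W_\lambda$ be the optimal value function of $M$ for the reward $r-\lambda c$.

The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$. It satisfies $h^2\le\mathrm{KL}\le\chi^2$ and $|pW-qW|\le h(p,q)\operatorname{sp}W$. A model $M'$ is **$\alpha$-accurate** if $|r'-r|$, $|c'-c|$, and $h(P'_{s,a},P_{s,a})$ are at most $\alpha$ at every pair. In particular, $M$ is $\alpha$-accurate. Quantities computed in a model carry its prime, hat, or tilde. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

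## 3 Main theorem

**Theorem 1.** *Let Assumption 1 hold, let $0<\epsilon\le\min\{1,\zeta\}$, and let $\delta\in(0,1)$. From any initial state, with probability at least $1-\delta$:*

**(a)** *$E^2R$ returns an $\epsilon$-solution after at most*
$$e^{O(D/\zeta)}\cdot O\!\left(\left[\frac{H^3}{\epsilon^2}\Big(1+\frac{SADd}{\xi^2}\Big)+\frac{S^2AH^4Dd}{\zeta^2\epsilon}\right]\ln^3\frac{2SAH}{\epsilon\delta}\right)$$
*actions, with computation polynomial in this bound;*

**(b)** *its run is safe.*

The next theorem describes how far this can be improved. Call a learner *$N$-correct* on a class of CMDPs if, on each member, it returns an $\epsilon$-solution within $N$ actions with probability at least $9/10$.

**Theorem 2.**

**(a)** *Let $S\ge8$, $A\ge4$, $4\log_2S\le D\le\zeta\le3d/4$, $d\le H/16$, and $\epsilon\le10^{-3}/H$. Any learner that is $N$-correct on the CMDPs with at most $S$ states and $A$ actions satisfying Assumption 1 has*
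$$N=\Omega\!\left(\frac{H^3}{\epsilon^2}\Big(1+\frac{SADd}{\zeta^2}\Big)\right).$$
*This holds even if it ignores safety and has a generative model.*

**(b)** *Let $D\ge2$ be an integer, $1\le\zeta\le D$, $d=D+\zeta$, $H=8D^2$, and $\epsilon\le1/(10H)$. There are two CMDPs with $2D$ states and two actions that satisfy Assumption 1, differ only in their rewards, and have the following property. Any learner that is $N$-correct on both, and safe with probability at least $9/10$, has*
$$N\ge\tfrac12\cdot2^{\lfloor(D-1)/\lceil4\zeta\rceil\rfloor}.$$

Thus, in the range of Theorem 2(a), $E^2R$ is minimax optimal up to logarithms for $\epsilon\le10^{-3}/(SH)$. Theorem 2 is proved in Appendices A–C.

The proof of Theorem 1 begins with statistical tools (Section 3.1) and the escape rule (Section 3.2). Stage 1 of the algorithm builds a coarse model (Section 3.3), which allows episodes to be sampled safely (Section 3.4). Stage 2 refines the model (Sections 3.5 and 3.6), and Stage 3 calibrates the budget (Section 3.7). Section 3.8 combines the results.

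It suffices to return an $O(\epsilon)$-solution for $\epsilon\le\min\{1,\zeta\}/5$, since $\epsilon$ can then be rescaled. With $K$ a sufficiently large absolute constant, set
$$\Gamma=e^{4D/\zeta},\qquad\alpha^2=\frac{10^{-6}\zeta\epsilon}{\Gamma H^3D},\qquad\eta=6HD\alpha,$$
$$\ell=\Big\lceil K\ln\frac{2\Gamma SAH}{\epsilon\delta}\Big\rceil,\qquad n=\Big\lceil\frac{S\ell}{\alpha^2}\Big\rceil.$$
Since $\zeta\le H$ and $D\le\Gamma\zeta$,
$$H^2\alpha^2\le10^{-6}/\Gamma,\qquad D\alpha\le10^{-3},\qquad\eta\le\zeta/100.\tag{3}$$

### 3.1 Hellinger Simulation Lemma

The first lemma compares models up to a factor of two, with an additive error that is quadratic in their distance.

**Lemma 1 (Hellinger Simulation Lemma).** *Suppose $h(P_{s,a},P'_{s,a})\le\beta$ at every pair. For any starting state and any policy based on past states and actions, the two occupation measures satisfy $\|\sqrt\mu-\sqrt{\mu'}\|_2\le H\beta$. The same holds with time $0$ omitted from both measures. Consequently, for $f\ge0$,*
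$$\langle\mu,f\rangle\le2\langle\mu',f\rangle+2H^2\beta^2\|f\|_\infty.$$

**Proof.** We may assume $\beta^2\le2$. The affinity $\sum\sqrt{pq}$ equals $1-h^2/2$. By induction, the two laws of $(s_0,a_0,\dots,s_t,a_t)$ have affinity at least $(1-\beta^2/2)^t$. Their squared Hellinger distance is therefore at most $t\beta^2$.

Apply $(\sqrt{\sum x_i}-\sqrt{\sum y_i})^2\le\sum(\sqrt{x_i}-\sqrt{y_i})^2$ to the discounted probabilities of all paths ending in a given pair. Summing over pairs gives $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le\sum_t\gamma^tt\beta^2\le H^2\beta^2$. Finally, $\mu\le2\mu'+2(\sqrt\mu-\sqrt{\mu'})^2$. ∎

**Lemma 2 (Variance Lemma).** *If $\operatorname{sp}W\le B$ and $PW-W\le\phi$ with $\phi\ge0$, then every policy satisfies $\langle\mu_\pi,\operatorname{Var}_PW\rangle\le B^2+2B\langle\mu_\pi,\phi\rangle$.*

**Proof.** Let $w=\max W-W\in[0,B]$. Then
$$\operatorname{Var}_PW=\big(P(w^2)-w^2\big)+\big(w^2-(Pw)^2\big).$$
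By (1), the first bracket integrates to at most $(1-\gamma)\langle\mu_\pi,P(w^2)\rangle\le B^2$. The second is at most $2B(w-Pw)^+\le2B\phi$. ∎

The algorithm decides whether to *record* an outcome before seeing it. The recorded outcomes of each pair can therefore be regarded as read from an i.i.d. list drawn in advance. Let $\sigma_\lambda^2(s,a)$ be the variance of $r_t-\lambda c_t+\gamma W_\lambda(s_{t+1})$ at $(s,a)$. Let $\mathcal G$ be the set of multiples of $\epsilon/H$ in $[0,15H/\zeta]$.

**Lemma 3 (Known Pair Lemma).** *There is an event $\mathcal E$ of probability at least $1-\delta/4$ on which, for every pair and every $n\le k\le n^2$:*

**(a)** *the empirical estimates from the first $k$ outcomes are $\alpha$-accurate;*

**(b)** *for every $\lambda\in\mathcal G$, the corresponding sample mean of $r_t-\lambda c_t+\gamma W_\lambda(s_{t+1})$ has error at most $\sqrt{2\ell\sigma_\lambda^2/k}+2(1+\lambda)D\ell/k$.*

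**Proof.** Fix a pair and $k$, and note that $k\alpha^2\ge S\ell$. By the method of types, the empirical transition law has KL divergence above $\alpha^2$ with probability at most $(k+1)^Se^{-k\alpha^2}\le((n^2+1)e^{-\ell})^S$. By Hoeffding's inequality, each of the two means fails with probability at most $2e^{-\ell}$.

By (2), the variable in (b) has range at most $2(1+\lambda)D$. Bernstein's inequality therefore gives failure probability at most $2e^{-\ell}$ for each $\lambda$. Both $n/\ell$ and $|\mathcal G|$ are bounded by a fixed power of $2\Gamma SAH/(\epsilon\delta)$. For large $K$, a union bound finishes the proof. ∎

### 3.2 Randomised Escape Lemma

Exploratory actions are proposed by a *controller* and filtered as follows.

**Definition 2.** A **shield** $(\pi_0,g,z,p)$ consists of a stationary fallback policy $\pi_0$, a *charge* $g(s,a)\ge0$, an allowance $z>0$, and a rate $p\in(0,1]$. It has two modes.

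- *Rest (mode 0).* With probability $p$, the agent starts a sortie and treats the current step as a step in mode 1. Otherwise it plays $\pi_0$.
- *Sortie (mode 1).* The controller proposes an action $a$ or ends the sortie. A proposal is accepted and played with probability $z/(z+g(s,a))$. If it is vetoed, or the sortie is ended, the agent plays $\pi_0$ and enters mode 0.

**Lemma 4 (Randomised Escape Lemma).**

**(a)** *Suppose that $\Phi_0,\Phi_1:\mathcal S\to[0,d]$ satisfy*
$$c+\gamma P\Phi_0\le\Phi_0-z/H\quad\text{under }\pi_0,$$
$$c+\gamma P\Phi_1\le\Phi_1+g\quad\text{at every pair},$$
$$z\le\Phi_1-\Phi_0\le(z/H)(1/p-1).$$
*Let $\Psi_t=\Phi_i(s_t)$ when step $t$ begins in mode $i$. Then, for every controller,*
$$\mathbb E[c_t+\gamma\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t.\tag{4}$$

**(b)** *If the unshielded controller completes a task almost surely, with expected total charge at most $G$, then a sortie completes it with probability at least $e^{-G/z}$.*

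**Proof.** (a) In mode 1, given a proposal with charge $g$, the left side of (4) is at most
$$\frac z{z+g}(\Phi_1+g)+\frac g{z+g}(\Phi_1-z)=\Phi_1.$$
Ending the sortie gives at most $\Phi_0\le\Phi_1$. In mode 0, the left side is at most $p\Phi_1+(1-p)(\Phi_0-z/H)\le\Phi_0$.

(b) The probability is the expectation of $\prod_tz/(z+g_t)\ge\exp(-\sum_tg_t/z)$ along the unshielded trajectory. Apply Jensen's inequality. ∎

### 3.3 Coarse Model Lemma

**Stage 1** starts at rest and uses the shield with $\pi_0=\pi_{\rm base}$, $g\equiv1$, $z=\zeta/2$, and $p=\zeta/(2Hd)$. A pair is *known* once $n$ of its outcomes have been recorded.

For each sortie, form an auxiliary MDP with discount $q=\zeta/(\zeta+2)$. Known pairs have their empirical transitions and reward $0$. Unknown pairs give reward $1$ and lead to an absorbing state of value $0$. The controller follows an optimal policy of this MDP. When an unknown pair is played, its outcome is recorded and the sortie is ended. The stage finishes when all pairs are known, giving the empirical model $\hat M$.

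**Lemma 5 (Coarse Model Lemma).** *This shield satisfies the conditions of Lemma 4(a). From any history, the expected time until Stage 1 finishes, or a known pair has inaccurate estimates, is $O(SAn\Gamma Hd/\zeta)$.*

**Proof.** The conditions hold for $\Phi_0=C_{\pi_{\rm base}}+\zeta/2$ and $\Phi_1\equiv d$, by Assumption 1 and the Bellman equation of the baseline.

A sortie plays an unknown pair with probability $qv$, where $v$ is the value of its policy in the auxiliary MDP with the true transitions. Some stationary policy plays an unknown pair within $D+1\le2D$ expected actions. By Lemma 4(b), that policy has $qv\ge1/\Gamma$.

The auxiliary horizon is $1+\zeta/2\le2H$. While the known pairs are accurate, the additive error in Lemma 1 is thus at most $8\cdot10^{-6}/\Gamma$. Applying that lemma once in each direction shows that the chosen policy has $qv\ge1/(5\Gamma)$. At most $SAn$ successes are needed, and a rest and a sortie together take $O(Hd/\zeta)$ expected steps. ∎

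After Stage 1, the agent rests and starts no sorties. At each step, with probability $\zeta/(2H^2)$, it *hands over* to the shield described next, starting at rest. This delay makes safety in Stage 1 independent of whether $\hat M$ is accurate.

### 3.4 Resumption Lemma

From now on, let $U$ be the least discounted cost function in $\hat M$, and let $\pi_0$ be a stationary policy attaining it. Define
$$g=\hat c+\gamma\hat PU-U,\qquad z=\frac{d-\max U}4,\qquad p=\frac1{2H},\qquad\Lambda=\frac{3H}z.$$
The charge $g$ is non-negative and vanishes under $\pi_0$. Let $G_\pi(s)$ be the expected discounted charge of $\pi$ from $s$.

**Lemma 6 (Charge Lemma).** *Let $\hat M$, $M'$, and $M''$ be $\alpha$-accurate, and let $\pi$ be stationary.*

**(a)** *$\operatorname{sp}U\le2D$, $g\le3D$, $20\eta\le\zeta/5\le z\le d/4$, and $\xi\le5z+D$.*

**(b)** *$|c'+\gamma P'U-U-g|\le\eta/H$, and $|C'_\pi(s)-U(s)-G'_\pi(s)|\le\eta$.*

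**(c)** *$G''_\pi(s)\le2G'_\pi(s)+\eta$.*

**(d)** *If $0\le\lambda\le\Lambda-1$ and $\pi$ is within $H$ of optimal from $s$ for the reward $r'-\lambda c'$ in $M'$, then $(1+\lambda)G''_\pi(s)\le7H$.*

**Proof.** (a) The true least cost function $U^*$ has span at most $D$, is at most $d-\zeta$, and equals $d-\xi$ at $s_\star$. The Bellman operator of $\hat M$ moves $U^*$ by at most $\alpha(1+D)$. By contraction, $\|U-U^*\|_\infty\le2HD\alpha=\eta/3$. The claims follow from (3) and $g\le1+\operatorname{sp}U$.

(b) The models $M'$ and $\hat M$ are within $2\alpha$ of each other, so the first expression is at most $2\alpha(1+2D)\le\eta/H$. The second claim follows from (1).

(c) Use Lemma 1 with $\beta=2\alpha$. The additive error is at most $24H^2\alpha^2D\le\eta$.

(d) Comparison with $\pi_0$ gives $\lambda(C'_\pi(s)-C'_{\pi_0}(s))\le2H$, and the difference itself is at most $H$. By (b), $(1+\lambda)G'_\pi(s)\le3H+2\Lambda\eta$. Now apply (c) and $\Lambda\eta\le3H/20$. ∎

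A *trip* to a state $x$ consists of repeated sorties that follow the fastest policy to $x$ in $\hat M$. It ends when the agent is at $x$ in mode 1.

To sample an episode of $\pi$, the agent makes a trip to $s_\star$ and then proposes the actions of $\pi$. If an action $a$ is vetoed at $s$, it makes a trip back to $s$ and proposes *the same action* again. Only accepted actions of $\pi$ count as steps of the episode, and the termination coin is tossed after each of them.

**Lemma 7 (Resumption Lemma).** *If $\hat M$ is $\alpha$-accurate, this shield satisfies the conditions of Lemma 4(a). For any stationary $\pi$, the procedure samples an episode with exactly the law of $\pi$ in $M$. Its expected duration is at most $2\tau(1+G_\pi/z)$, where $\tau=3(H+D)e^{6D/z}$.*

**Proof.** By Lemma 6(a,b), the conditions hold for $\Phi_0=U+2z$ and $\Phi_1=U+3z$.

Let $T_x\le D$ be the true least expected time to reach $x$. Under its optimal policy, $\hat PT_x\le T_x-1+D\alpha$ away from $x$. By optional stopping and (3), the corresponding time in $\hat M$ satisfies $\hat T_x\le1.01D$. Exchanging the two models in this argument shows that the policy used for trips needs at most $2D$ expected steps in $M$.

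Lemma 6(b) gives $g\le2+PU-U$. By telescoping, the expected charge on the way to $x$ is at most $4D+\operatorname{sp}U\le6D$. Each sortie therefore arrives with probability at least $e^{-6D/z}$. A rest and a sortie together take at most $3(H+D)$ expected steps. Hence a trip, including the veto that causes it, takes at most $\tau$ expected steps.

An action is vetoed $g(s,a)/z$ times on average before it is accepted, and its outcome is then a fresh draw from $(s,a)$. The episode thus has the correct law, and its expected duration is at most $\tau+H+\tau G_\pi/z$. ∎

### 3.5 Coverage Lemma

**Stage 2** uses the threshold
$$\theta=\frac{\epsilon^2}{\ell\Lambda^2D(d+D)}.$$
Let $N(s,a)\ge n$ count the recorded outcomes. Put $f=1/N$ where $N<n^2$, and $f=0$ elsewhere. The agent finds a stationary policy that maximises $\langle\hat\mu_\pi,f-\theta g/z\rangle$. If the maximum exceeds $\theta$, it samples and records an episode of that policy, updates $f$, and repeats. Otherwise it stops and forms the model $\tilde M$ from the first $\bar N=\min\{N,n^2\}$ outcomes of each pair.

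**Lemma 8 (Coverage Lemma).** *Let $\hat M$ be $\alpha$-accurate.*

**(a)** *From the start of any episode, Stage 2 finishes within $O(\tau SA\ell/\theta)$ expected steps.*

**(b)** *If $\tilde M$ is also $\alpha$-accurate, every stationary $\pi$ satisfies $\langle\tilde\mu_\pi,1/\bar N\rangle\le4\theta(1+\hat G_\pi/z)$.*

**Proof.** Since $\Lambda\le15H/\zeta$ and $d+D\le2HD$, we have $\theta\ge\zeta^2\epsilon^2/(450\ell H^3D^2)$. Hence
$$H/n^2\le H^2\alpha^2/n\le H^2\alpha^4/\ell\le\theta/16.\tag{5}$$

(a) For a selected policy, Lemma 1, (5), and Lemma 6(c) give
$$\langle\mu_\pi,f\rangle\ge\tfrac\theta4(1+\hat G_\pi/z)\ge\tfrac\theta8(1+G_\pi/z).$$
By Lemma 7, its episode takes at most $16\tau\langle\mu_\pi,f\rangle/\theta$ expected steps.

Let $X$ be the number of visits to a given pair in this episode. Geometric termination gives $\mathbb P(X\ge j+n)\le\gamma^n\,\mathbb P(X\ge j)$ for $j\ge1$. As $n\ge H$, it follows that $\mathbb EX\le2\,\mathbb E\min\{X,n\}$.

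Also, $f\min\{X,n\}\le\min\{1,\,2\ln((N+X)/N)\}$. The logarithms telescope until the count reaches $n^2$, so the sum of $f\min\{X,n\}$ over all episodes is at most $1+2\ln n$. The expected sum of $\langle\mu_\pi,f\rangle$ over all episodes is therefore at most $2SA(1+2\ln n)=O(SA\ell)$.

(b) The stopping rule gives $\langle\hat\mu_\pi,f\rangle\le\theta(1+\hat G_\pi/z)$. Combine this with $1/\bar N\le f+n^{-2}$, Lemma 1 for $\beta=2\alpha$, and (5). ∎

### 3.6 Lagrangian Lemma

A small multiplier admits costly policies, which are covered poorly, but it also gives small variance. The next lemma shows that these effects balance.

**Lemma 9 (Lagrangian Lemma).** *On $\mathcal E$, if $0\le\lambda\le\Lambda-1$ and a stationary $\pi$ maximises $\tilde L_\lambda$ to within $\epsilon$, then $L_\lambda(\pi)\ge W_\lambda(s_\star)-O(\epsilon)$.*

**Proof.** Rounding $\lambda$ down to $\mathcal G$ increases every Lagrangian value by an amount in $[0,\epsilon]$. We may therefore assume $\lambda\in\mathcal G$, with tolerance $2\epsilon$. Write $\bar\lambda=1+\lambda$ and $W=W_\lambda$, and note that $\Lambda DH^2\alpha^2\le\epsilon$.

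Let $\Delta=W-(r-\lambda c+\gamma PW)$ be the action gap. By (2), $0\le\Delta\le2\bar\lambda D$. Let $\pi^*$ be a stationary policy on whose actions $\Delta=0$. Let
$$e=(\tilde r-r)-\lambda(\tilde c-c)+\gamma(\tilde P-P)W$$
be the error in Lemma 3(b). By (1), every stationary $\nu$ satisfies
$$L_\lambda(\nu)=W(s_\star)-\langle\mu_\nu,\Delta\rangle,\qquad\tilde L_\lambda(\nu)=W(s_\star)+\langle\tilde\mu_\nu,e-\Delta\rangle.\tag{6}$$

Let $\nu\in\{\pi,\pi^*\}$. By Lemma 6(d), its charge is at most $7H/\bar\lambda$ in all three models. Lemma 8(b) then gives
$$\langle\tilde\mu_\nu,1/\bar N\rangle=O(\theta\Lambda/\bar\lambda).$$

Next, $C_\nu\le d+G_\nu$ and $H\le\Lambda d$, so $H+\lambda C_\nu=O(\Lambda d)$. Since $\Delta\ge0$ and $W\le H$, we have $PW-W\le1+\lambda c$. Moreover, $\sigma_\lambda^2\le3(1+\lambda^2c+\operatorname{Var}_PW)$. Lemma 2 gives
$$\langle\mu_\nu,\sigma_\lambda^2\rangle\le3\big[H+\lambda^2C_\nu+\bar\lambda^2D^2+2\bar\lambda D(H+\lambda C_\nu)\big]=O\big(\bar\lambda\Lambda D(d+D)\big).$$
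The same bound holds for $\tilde\mu_\nu$ by Lemma 1, whose additive error is $O(H^2\alpha^2\bar\lambda^2D^2)=O(\bar\lambda D)$.

Lemma 3(b) and the Cauchy–Schwarz inequality now give
$$\langle\tilde\mu_\nu,|e|\rangle\le O\Big(\sqrt{\ell\theta\Lambda^2D(d+D)}\Big)+\frac{2\Lambda DH\ell}n=O(\epsilon).$$
Comparing $\pi$ with $\pi^*$ in the second identity of (6) yields $\langle\tilde\mu_\pi,\Delta\rangle=O(\epsilon)$. By Lemma 1,
$$\langle\mu_\pi,\Delta\rangle\le2\langle\tilde\mu_\pi,\Delta\rangle+4\Lambda DH^2\alpha^2=O(\epsilon).$$
The first identity of (6) finishes the proof. ∎

### 3.7 Budget Calibration Lemma

It remains to find a policy that is nearly optimal for a Lagrangian and spends almost exactly the budget. Put
$$\rho=d-U(s_\star)\in[4z,4z+2D],\qquad b_-=U(s_\star)+z,\qquad b_+=U(s_\star)+3\rho.$$

For $b\in[b_-,b_+]$, the CMDP $\tilde M$ with budget $b$ is feasible on $\mathcal E$, since $\tilde C_{\pi_0}\le U(s_\star)+\eta$. Linear programming duality over occupation measures (Altman, 1999) gives a multiplier $\lambda_b\ge0$ and a stationary maximiser $\pi_b$ of $\tilde L_{\lambda_b}$ such that
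$$\tilde C_{\pi_b}\le b,\qquad\lambda_b(b-\tilde C_{\pi_b})=0.\tag{7}$$
At states of zero occupation, choose optimal actions, so that $\pi_b$ is optimal for $\tilde r-\lambda_b\tilde c$ from every state.

**Stage 3** *probes* a budget $b$ by sampling $\ell$ groups of
$$J=\big\lceil K\Lambda^2\big((z+D)^2+Dd\big)/\epsilon^2\big\rceil$$
episodes of $\pi_b$. For an episode of length $T$, let $Y=\sum_{t<T}(c_t-d/H)$. Define
$$\bar C_b=d+(\text{median of the group means of }Y)+\frac{\epsilon}{2(1+\lambda_b)}.$$

The agent first probes $b_-$ and $b_+$. If $\bar C_{b_+}\le d$, it returns $\pi_{b_+}$. Otherwise it bisects until it has budgets $b<b'\le b+\epsilon/\Lambda$ with $\bar C_b\le d<\bar C_{b'}$. It returns the mixture that selects $\pi_b$ or $\pi_{b'}$ once at the start, with weights that make the average of $\bar C$ equal to $d$.

**Lemma 10 (Budget Calibration Lemma).** *If $\hat M$ and $\tilde M$ are $\alpha$-accurate, Stage 3 finishes within $O(\ell^2J\tau(1+D/z))$ expected steps from the start of any episode. Given $\mathcal E$, it returns an $O(\epsilon)$-solution with probability at least $1-\delta/4$.*

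**Proof.** **1) Multipliers and duration.** Comparing $\pi_b$ with $\pi_0$ and using (7) gives $\lambda_b(z-\eta)\le H$. Hence $\lambda_b\le2H/z\le\Lambda-1$. Put $\omega=z+D$. Lemma 6 gives
$$G_{\pi_b}\le6\rho+3\eta=O(\omega),\qquad\max_sG_{\pi_b}(s)\le\frac{7H}{1+\lambda_b}.\tag{8}$$
There are $O(\ell)$ probes, so Lemma 7 gives the duration.

**2) Accuracy of the probes.** We have $\mathbb EY=C_{\pi_b}-d$. Let $u=U-d$, so that $\|u\|_\infty=O(\omega)$, and let $\bar g=c+\gamma PU-U$. Let $I_t$ indicate that the episode continues after step $t$. Telescoping gives
$$Y=u(s_\star)+\sum_{t<T}\bar g(s_t,a_t)+\sum_{t<T}m_t,$$
where
$$m_t=c_t-c(s_t,a_t)+I_tu(s_{t+1})-\gamma Pu(s_t,a_t).$$

Since $|\bar g-g|\le\eta/H$ and $\mathbb ET^2\le2H^2$, replacing $\bar g$ by $g$ changes the first sum by $O(\eta)$ in $L^2$. Expanding the square and using the Markov property gives
$$\mathbb E\Big(\sum_{t<T}g(s_t,a_t)\Big)^2\le2G_{\pi_b}\Big(3D+\max_sG_{\pi_b}(s)\Big).$$

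The $m_t$ are martingale differences with conditional variance at most $2c+2\operatorname{Var}_PU+2\|u\|_\infty^2/H$. As $U-PU\le c+\eta/H$, Lemma 2 applied to $-U$ gives
$$\langle\mu_{\pi_b},\operatorname{Var}_PU\rangle\le4D^2+4D(C_{\pi_b}+\eta).$$

Combining these bounds with (8) and $C_{\pi_b}\le d+O(\omega)$ gives
$$\mathbb EY^2=O\Big(\omega^2+Dd+\frac{\omega H}{1+\lambda_b}\Big).$$
Since $H\le\Lambda\omega$, it follows that $(1+\lambda_b)^2\,\mathbb EY^2=O(\Lambda^2(\omega^2+Dd))$.

For large $K$, Chebyshev's inequality places each group mean within $\epsilon/(2(1+\lambda_b))$ of $\mathbb EY$ with probability at least $3/4$. The median then fails with probability at most $e^{-\ell/8}$. With probability at least $1-\delta/4$, all probes therefore satisfy
$$C_{\pi_b}\le\bar C_b\le C_{\pi_b}+\epsilon/(1+\lambda_b).\tag{9}$$

**3) Endpoints.** Lemma 6(b,c) gives $C_{\pi_{b_-}}\le U(s_\star)+2z+4\eta\le d-z$. As $\epsilon\le z$, we have $\bar C_{b_-}\le d$, so the bisection is well defined.

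If $\lambda_{b_+}>0$, then (7) and the same lemma give $C_{\pi_{b_+}}\ge U(s_\star)+3\rho/2-2\eta>d$. Thus, if $\pi_{b_+}$ is returned, it is feasible and $\lambda_{b_+}=0$. By Lemma 9, it is an $O(\epsilon)$-solution.

**4) The mixture.** Lagrangian optimality and (7) give
$$\lambda_{b'}(b'-b)\le\tilde V_{\pi_{b'}}-\tilde V_{\pi_b}\le\lambda_b(b'-b)\le\epsilon.$$
Hence $\lambda:=\lambda_{b'}\le\lambda_b$, and
$$\tilde L_\lambda(\pi_b)\ge\tilde V_{\pi_{b'}}-\epsilon-\lambda b'=\tilde L_\lambda(\pi_{b'})-\epsilon.$$
Lemma 9 thus applies to both policies with the same $\lambda$. By (9), their mixture $\pi$ satisfies $d-\epsilon/(1+\lambda)\le C_\pi\le d$. Since $W_\lambda(s_\star)\ge V^\star-\lambda d$,
$$V_\pi=L_\lambda(\pi)+\lambda C_\pi\ge V^\star-\lambda(d-C_\pi)-O(\epsilon)\ge V^\star-O(\epsilon).\qquad∎$$

### 3.8 Proof of Theorem 1

After returning a policy, the agent ends its sortie and follows $\pi_0$ forever. It does the same if an estimation failure makes an instruction undefined.

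**(a) Returning a near-optimal constrained policy.** Let $T^*$ be the first time at which the agent finishes or forms an estimate that violates Lemma 3(a). By Lemmas 5, 8, and 10, the expected remaining time to $T^*$ from any history is
$$O\!\left(\frac{SAn\Gamma Hd}\zeta+\frac{H^2}\zeta+\frac{\tau SA\ell}\theta+\ell^2J\tau\Big(1+\frac Dz\Big)\right).\tag{10}$$
The second term is the handover, and is dominated by the first. An episode already in progress adds $O(\tau(1+(H+D)/z))$, because $G_\pi(s)\le H+\eta$. This is dominated by the last term.

By Lemma 6(a), each of
$$\tau/H,\qquad1+D/z,\qquad(d+D)/d,\qquad\Lambda\xi/H$$
is at most a constant times $e^{O(D/\zeta)}$. Also $\Lambda z=3H$. Substituting $n$, $\theta$, and $J$ shows that (10) is at most a deterministic integer
$$B=e^{O(D/\zeta)}\cdot O\!\left(\ell^2\left[\frac{S^2AH^4Dd}{\zeta^2\epsilon}+\frac{SAH^3Dd}{\xi^2\epsilon^2}+\frac{H^3}{\epsilon^2}\right]\right).$$

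Markov's inequality, applied to successive blocks of $2B$ steps, gives $\mathbb P(T^*>2Bk)\le2^{-k}$. Take $k=\lceil\log_2(4/\delta)\rceil$. Together with Lemmas 3 and 10, this shows that an $O(\epsilon)$-solution is returned within $2Bk$ steps, except with probability $3\delta/4$. The contribution of $\ln\Gamma$ to $\ell$ is absorbed by the exponential. The computation is accounted for in Section 4.1.

**(b) Safe exploration.** Define $\Psi_t$ from the functions in Lemma 5 until the handover, and set $\Psi_t=H$ afterwards. Inequality (4) holds in Stage 1 by Lemma 4. It holds after the handover because $1+\gamma H=H$. During the delay, its left side is at most
$$\frac\zeta{2H^2}\,H+\Phi_0(s_t)-\frac\zeta{2H}=\Phi_0(s_t).$$
Iterating (4) gives $\mathcal C_t\le\Psi_t\le d$ at all times up to the handover, with probability one.

At the handover, $\hat M$ is already determined. If it is $\alpha$-accurate, as it is on $\mathcal E$, the functions in Lemma 7 give (4) at every later time, whatever the controller does. Hence $\mathcal C_t\le d$ at those times as well. ∎

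## 4 Explore, Escape, and Resume algorithm

The complete procedure is as follows.

1. Under the baseline shield, record $n$ outcomes of every pair and form $\hat M$.
2. Compute $U$, $\pi_0$, $g$, $z$, and the fastest policy to each state. Hand over to the new shield after the random delay.
3. While $\max_\pi\langle\hat\mu_\pi,f-\theta g/z\rangle>\theta$, sample and record an episode of a maximiser. Then form $\tilde M$.
4. Calibrate the budget in $\tilde M$ and return the resulting policy.

### 4.1 Offline optimisation

Each optimisation is a discounted MDP, a shortest-path problem, or a CMDP with one constraint. Each is therefore a linear programme with $O(SA)$ variables. There is at most one per sortie in Stage 1, one per episode in Stage 2, and $O(S+\ell)$ others. This proves the computational claim of Theorem 1. No robust optimisation is required.

### 4.2 Relation to the assumptions of $E^4$

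$E^4$ requires safe return at cost at most $d_s$ from every state that becomes known. With unit maximal cost, its Escape Budget Lemma requires $d\ge2d_s+D+1$.

If a safe return policy is supplied for all states, it is a baseline with margin $\zeta=d-d_s\ge\max\{D,d/2\}$. Suppose instead that it is supplied only on an initial set of states that it does not leave. Combining it with an escape policy of expected duration at most $D$ gives margin $\zeta=d-d_s-D\ge(d-D)/2$.

In the first case, and in the second when $d\ge2D$, both $D$ and $d$ are $O(\zeta)$. Theorem 1 then gives $\tilde O(SAH^3/\epsilon^2+S^2AH^4/\epsilon)$ actions, however strongly the constraint binds.

In the second case with $d$ barely above $D$, Theorem 1 need not give a polynomial bound. Theorem 2(b) shows that no polynomial bound follows from Assumption 1 and $d\ge D+1$ alone, even when the dynamics and costs are known exactly.

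### 4.3 Practical considerations

The constants have not been optimised. As in $E^4$, safety concerns expected cost and does not bound the cost of each path. The returned policy solves the CMDP from $s_\star$, and is not required to meet the budget from its own later histories.

## 5 Conclusion

Safe learning in a single lifetime is governed by the ratio of the diameter to the safety margin. When this ratio is bounded, $E^2R$ needs $\tilde O(H^3\epsilon^{-2}(1+SADd/\zeta^2))$ actions at high accuracy. In the range of Theorem 2(a), neither a simulator nor permission to be unsafe improves this rate by more than logarithmic factors. When the ratio is large, safety can make learning exponentially slow. The best constant in that exponent, and the optimal form of the $1/\epsilon$ term, remain open.

## Appendix A: Lower bound for exploration

This appendix proves $N=\Omega(SAH^3Dd/(\zeta^2\epsilon^2))$ under the hypotheses of Theorem 2(a). These imply $D\ge12$ and $H\ge256$. Notation introduced in each appendix is local to it.

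**Construction.** Take a complete binary tree of depth $k=\lfloor\log_2S\rfloor-1$ with root $s_\star$, and one further state $x$. An action is a pair $(j,w)$ with $0\le j<\lfloor A/2\rfloor$ and $w\in\{0,1\}$. Its reward is $w$, and its cost is $\kappa w+\frac12\mathbf 1[s=x]$, where $\kappa=2\zeta/H$. The transitions of $M_0$ are as follows.

- At an inner node, the parity of $j$ selects a child.
- At a leaf, $j=0$ leads to $x$. Any other $j$ leads to $x$ with probability $p$ and otherwise stays.
- From $x$, the agent moves to the root with probability $2/D$ and otherwise stays.

For each $i=(\text{leaf},j)$ with $j\ge1$, the CMDP $M_i$ lowers the probability at $i$ to $p-\Delta$. There are $I\ge\max\{4,SA/20\}$ such indices. All diameters are at most $2k+1+D/2\le D$.

To choose $p$, put
$$B_x=d-\zeta,\qquad E=\frac D{2\gamma}\Big(\frac12-\frac{B_x}H\Big),\qquad B_{\rm leaf}=\gamma^{-k}(B_x-E),\qquad Q=B_x-B_{\rm leaf}.$$
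Then $7D/32\le E\le4D/15$ and $0\le E-Q=(1-\gamma^k)B_{\rm leaf}\le2kd/H\le D/32$. Hence $Q\in[3D/16,4D/15]$ and $B_{\rm leaf}\in[d/20,d]$. Set
$$p=\frac{B_{\rm leaf}}{\gamma HQ}=\Theta\Big(\frac d{HD}\Big),\qquad\Delta=\frac{8\kappa\epsilon}{\gamma QH}=\Theta\Big(\frac{\zeta\epsilon}{DH^2}\Big).$$
These satisfy $1/(4H)\le p\le1/2$ and $H^2\Delta\le10^{-3}$. In particular, $\Delta\le p/2$.

Let $B$ equal $B_x$ at $x$, and $\gamma^{k-m}B_{\rm leaf}$ at depth $m$. In $M_0$, we have $\frac12\mathbf 1_x+\gamma PB\ge B$, with equality except for $j=0$ at leaves. Write $C_\pi=\kappa V_\pi+B_\pi$. By (1), every policy in $M_i$ satisfies
$$B_\pi\ge B(s_\star)-\gamma\Delta Q\,\mu_\pi(i),\tag{11}$$
with equality if it never plays $j=0$ at a leaf. The same identity from other starting states shows that always playing $(1,0)$ costs at most $B_x=d-\zeta$. This is the baseline in every instance.

**Solutions identify $i$.** Let $\pi_i$ travel to the leaf of $i$ and play its $j$ there. Its discounted time at $x$ is at most $2d$. Its discounted time at inner nodes is at most $k(1+4d/D)\le2d$. Thus $\mu_{\pi_i}(i)\ge3H/4$.

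Moreover, $0\le d-B_{\pi_i}\le\zeta+E+\Delta QH\le\kappa H$. A suitable constant probability of $w=1$ therefore spends the budget exactly, so $V^\star\ge(d-B_{\pi_i})/\kappa$.

Any $\epsilon$-solution $\pi$ of $M_i$ consequently has $B_\pi\le B_{\pi_i}+\kappa\epsilon$, and (11) gives $\mu_\pi(i)\ge5H/8$. By coupling, this occupation changes by at most $H^2\Delta$ when $\pi$ is run in $M_0$. It therefore exceeds $H/2$ in $M_0$.

**Testing.** Let $F_i$ be the event that the learner returns, within $N$ actions, a policy whose occupation of $i$ in $M_0$ exceeds $H/2$. These events are disjoint, and $\mathbb P_i(F_i)\ge9/10$. Let $N_i$ count the samples of $i$ among the first $N$. By averaging, some $i$ has $\mathbb P_0(F_i)+\mathbb E_0N_i/N\le2/I\le1/2$. Pinsker's inequality and the chain rule give
$$2(2/5)^2\le\mathbb E_0N_i\cdot\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p-\Delta)\big)\le\frac{2N}I\cdot\frac{4\Delta^2}p.$$
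Hence $N=\Omega(Ip/\Delta^2)=\Omega(SAH^3Dd/(\zeta^2\epsilon^2))$. ∎

## Appendix B: Lower bound for calibration

This appendix proves $N=\Omega(H^3/\epsilon^2)$, which completes Theorem 2(a).

**Construction.** There are three states $s_\star,x,y$. The action $\mathrm{go}(u)$ moves to state $u$ and has reward $0$. The moves from $s_\star$ to $x$ or $y$, and from $y$ to itself, are free. All other moves cost $1$.

A fourth action, *work*, duplicates $\mathrm{go}(y)$ except at $x$. There it has reward $1$ and cost $\kappa=4d/H$. It leads to $y$ with probability $p_j$ and otherwise stays. The two instances have $p_0=1/H$ and $p_1=p_0+\Delta$, where $\Delta=30\epsilon/H^2$. The diameter is $1$, and the baseline $\mathrm{go}(y)$ costs at most $1\le d-\zeta$.

Working at $x$ has value $v_j=1/(1-\gamma+\gamma p_j)\ge H/3$. Every policy has $C_\pi=\kappa V_\pi+Z_\pi$, where $Z_\pi$ is its expected discounted number of paid moves. Thus $V^\star=H/4$, attained by randomising the first move. Every $\epsilon$-solution has $H/4-\epsilon\le V_\pi\le H/4$ and $Z_\pi\le\kappa\epsilon$.

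**No policy solves both instances.** Suppose that one does, with values $V_j$ and occupation measures $\mu_j$. Then
$$\frac{V_1}{v_1}-\frac{V_0}{v_0}\ge\frac{\gamma H\Delta}4-\frac{3\epsilon}H\ge\frac{H\Delta}{10}.\tag{12}$$

Let $\phi=\gamma P\mathbf 1_x-\mathbf 1_x$, redefined as $0$ for work at $x$. This function is the same in both instances, and $|\phi|\le1$. Identity (1) with $W=\mathbf 1_x$ gives $V_j/v_j=\langle\mu_j,\phi\rangle$. Time $0$ contributes equally in the two instances.

The support of $\phi$ consists of paid moves and actions at $s_\star$, and every later visit to $s_\star$ follows a paid move. After time $0$, the support therefore has mass at most $2\kappa\epsilon$ in each instance. The two transition laws have $h^2\le\chi^2\le2H\Delta^2$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$|\langle\mu_1-\mu_0,\phi\rangle|\le H\sqrt{2H}\,\Delta\cdot2\sqrt{2\kappa\epsilon}=8H\Delta\sqrt{d\epsilon}<\frac{H\Delta}{10}.$$
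This contradicts (12).

**Testing.** An $N$-correct learner therefore distinguishes the instances with error at most $1/10$. Each sample contributes KL divergence at most $2H\Delta^2$. Pinsker's inequality gives $N=\Omega(1/(H\Delta^2))=\Omega(H^3/\epsilon^2)$. ∎

## Appendix C: Lower bound for small margins

This appendix proves Theorem 2(b).

**Construction.** The states are $s_\star$, $x_1,\dots,x_D$, and $y_1,\dots,y_{D-1}$. Write $y_D=s_\star$. Transitions are deterministic:

| State | Action 0 leads to | Action 1 leads to |
|---|---|---|
| $s_\star$ | $s_\star$ | $x_1$ |
| $x_i$, $i<D$ | $y_1$ | $x_{i+1}$ |
| $x_D$ | $y_1$ | $y_1$ |
| $y_i$, $i<D$ | $y_{i+1}$ | $x_1$ |

Actions at $s_\star$ are free, and all others cost $1$. In instance $j\in\{0,1\}$, action $j$ at $x_D$ has reward $1$, and all other rewards are $0$. The diameter is $D$. The baseline always plays action $0$, and costs at most $D=d-\zeta$.

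**The learner must reach $x_D$.** Making one tour through $x_D$ with probability $1/2$ is feasible, so $V^\star\ge\gamma^D/2\ge7/16$.

Suppose that $\pi$ is an $\epsilon$-solution of both instances. Let $\phi$ be the expected discount at its first visit to $x_D$, which is the same in both. In one instance, its first action there is wrong with discounted probability at least $\phi/2$. Correct that action, and continue as if the original had been played. This gains at least $\phi/2$ at no extra cost, so $\phi\le2\epsilon$. But then $V_\pi\le H\phi\le1/5<V^\star-\epsilon$, a contradiction.

The instances are indistinguishable until $x_D$ is reached. The learner's two success probabilities therefore sum to at most one plus the probability of reaching $x_D$ within $N$ steps. That probability must be at least $4/5$.

**Safe learners rarely reach $x_D$.** Let $k=\lceil4\zeta\rceil$. At a history ending in $x_i$ with $i+k\le D$, let $q$ be the conditional probability that the next $k$ moves all advance along the chain. The next $D$ actions are certainly paid. If the $k$ advances occur, the next $D+k$ actions are paid. Hence
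$$\mathcal C_t\ge\sum_{m<D}\gamma^m+qk\gamma^{2D}\ge D-\tfrac1{16}+\tfrac78qk.$$
Thus $\mathcal C_t\le d$ forces $q\le1/2$.

Reaching $x_D$ requires $D-1$ consecutive advances from $x_1$. Condition successively on blocks of $k$ moves. The probability that such a passage starts at a given time, with $\mathcal C_t\le d$ throughout, is at most $2^{-\lfloor(D-1)/k\rfloor}$. A union bound over starting times gives
$$\tfrac45\le\tfrac1{10}+N\,2^{-\lfloor(D-1)/k\rfloor},$$
which proves the claim. ∎
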